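# A Short Proof of Soltan's Description of Separating Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltan described the hyperplanes separating two nonempty convex sets in $\mathbb R^n$ in terms of their normals and of the points they contain. For sets with disjoint relative interiors, he also found the union of the separating, and of the properly separating, hyperplanes. We give short proofs of these theorems in their original generality. The results on ordinary and proper separation follow from one theorem of the alternative, which we prove directly. His conditions for strong separation follow from a one-step perturbation of the normal vector.

*Keywords:* Separation, hyperplane, polar cone, penumbra, theorem of the alternative.

*Mathematics Subject Classification:* 52A20, 90C25.

## 1. Introduction

The classical separation theorems decide whether a hyperplane can be placed between two convex sets. A finer problem is to list all such hyperplanes and to determine the region they fill.

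Let $K_1$ and $K_2$ be nonempty convex sets in $\mathbb R^n$, not assumed closed, bounded, or of full dimension. A hyperplane $H$ *separates* them if one of its closed sides contains $K_1$ and the other contains $K_2$. The separation is *proper* if $K_1\cup K_2\not\subset H$. It is *strong* if $H$ also separates the open $\rho$-neighborhoods of the two sets for some $\rho>0$.

Soltan [3] treats the finer problem in five principal theorems. His Theorems 4.2, 4.3 and 4.6 concern hyperplanes with a given normal, and Theorem 5.2 concerns those through a given point. The concluding Theorem 5.5 determines their union when the relative interiors of $K_1$ and $K_2$ are disjoint. It is stated in terms of a variant of Rockafellar's penumbras [2, p. 22]. Related later accounts are [4] and [5]. We have not had access to their full texts, so our comparison of proofs is with [3]. We know of no simpler published proofs.

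This note proves all five theorems. The two long arguments of [3] are replaced as follows.

* The theorem on the union is derived in [3] from the proper separation theorem, a transfer of separation to generated cones, a formula for the relative interiors of these cones, and a structure theorem for penumbras. We use none of these. Lemma 3.1 shows that a point $z$ lies on no properly separating hyperplane exactly when
$$\alpha(x_1-z)=\beta(x_2-z)$$
for some $\alpha,\beta>0$ and some relative interior points $x_i$ of $K_i$. Solving this equation for $z$ gives both inclusions of the formula at once.

* The theorem on strong separation rests in [3] on an argument of about two pages. It splits off a lineality space, removes a cylinder from a cone, and applies compactness to a spherical section. Here it is reduced to the single inequality (1).

The ingredients are classical. Viewing the two sets from the point $z$ is Soltan's idea [3, Lemma 5.1]; see also [7]. Lemma 3.1 is an analogue for convex sets of Stiemke's alternative [6]. It can also be deduced from [2, Theorems 6.9 and 11.3], and we prove it by a textbook compactness argument (cf. [1, Chapter 3]). The perturbation in Lemma 3.3 is the one behind the maximum principle for convex functions [2, Theorem 32.1]. Our contribution is the short route from these ingredients to the theorems of [3].

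Section 3 contains the two lemmas. Sections 4 and 5 apply them to given normals and to given points.

## 2. Preliminaries

All convex sets below are nonempty, and $o$ is the origin. We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{rint}$, $\operatorname{conv}$, $\operatorname{aff}$ and $\operatorname{span}$ for closure, interior, relative interior, and the convex, affine and linear hulls. For a nonempty set $X\subset\mathbb R^n$, put
$$X^\circ=\{e: x\cdot e\le 0\ \text{ for all } x\in X\},\qquad X^\perp=\{e: x\cdot e=0\ \text{ for all } x\in X\}.$$
The set $X^\circ$ is a convex cone, and its lineality space $\operatorname{lin}X^\circ=X^\circ\cap(-X^\circ)$ equals $X^\perp$. In particular, $X^\circ$ is a subspace if and only if $X^\circ=X^\perp$.

We use four elementary properties of a convex set $K$.

**(P1)** The set $\operatorname{rint}K$ is nonempty, convex, and dense in $K$ [2, Theorems 6.2 and 6.3].

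**(P2)** If $x\in\operatorname{rint}K$ and $u\in K$, then $x+\varepsilon(x-u)\in K$ for some $\varepsilon>0$. This is immediate from the definition of $\operatorname{rint}K$.

**(P3)** If $o\notin\operatorname{cl}K$ and $p$ is the point of $\operatorname{cl}K$ nearest to $o$, then $x\cdot p\ge\|p\|^2>0$ for all $x\in K$. Indeed, $\|p+t(x-p)\|^2$ is minimal on $[0,1]$ at $t=0$, so its derivative there is nonnegative.

**(P4)** The sets $\{\alpha x:\alpha>0,\ x\in K\}$ and $\{\alpha x:\alpha\ge0,\ x\in K\}$ are convex, since $\alpha x+\alpha'x'\in(\alpha+\alpha')K$ for $x,x'\in K$ and $\alpha,\alpha'\ge0$.

## 3. Bounding hypersubspaces

**Lemma 3.1.** *For convex sets $X$ and $Y$ in $\mathbb R^n$, let*
$$M=\{\alpha x+\beta y:\ \alpha,\beta>0,\ x\in\operatorname{rint}X,\ y\in\operatorname{rint}Y\}.$$
*Then $(X\cup Y)^\circ=(X\cup Y)^\perp$ if and only if $o\in M$.*

*Proof.* Suppose that $o=\alpha x+\beta y\in M$, and let $e\in(X\cup Y)^\circ$. The numbers $\alpha x\cdot e$ and $\beta y\cdot e$ are nonpositive and have sum zero, so both vanish. For $u\in X$, (P2) gives
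$$0\ge(x+\varepsilon(x-u))\cdot e=-\varepsilon\,u\cdot e,$$
and therefore $u\cdot e=0$. The same holds for $u\in Y$. Thus $e\in(X\cup Y)^\perp$.

Suppose now that $o\notin M$. By (P1) and (P4), $M$ is nonempty and convex. Let $\Sigma$ be the unit sphere of $\operatorname{span}M$. For a nonempty finite set $W\subset M$, the compact set $\operatorname{conv}W\subset M$ misses $o$. If $p$ is its point nearest to $o$, then $-p/\|p\|\in\Sigma\cap W^\circ$ by (P3). So the compact sets $\Sigma\cap\{w\}^\circ$, $w\in M$, have the finite intersection property, and there is a vector $e\in\Sigma\cap M^\circ$.

Letting $(\alpha,\beta)$ tend to $(1,0)$ and to $(0,1)$, and using (P1), we get $X\cup Y\subset\operatorname{cl}M$. Hence $e\in(X\cup Y)^\circ$. Being a nonzero vector of $\operatorname{span}(X\cup Y)$, the vector $e$ is not in $(X\cup Y)^\perp$. □

**Corollary 3.2.** *Let $K\subset\mathbb R^n$ be convex.*

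1. *$o\notin\operatorname{rint}K$ $\iff$ $K^\circ\setminus\operatorname{lin}K^\circ\ne\varnothing$ $\iff$ $K^\circ$ is not a subspace.*
2. *$o\notin\operatorname{int}K$ $\iff$ $K^\circ\ne\{o\}$.*

*Proof.* For $X=Y=K$, the convexity of $\operatorname{rint}K$ shows that $o\in M$ if and only if $o\in\operatorname{rint}K$. This gives the first assertion. Next, $o\in\operatorname{int}K$ means that $o\in\operatorname{rint}K$ and $\operatorname{span}K=\mathbb R^n$. By the first assertion, this is equivalent to $K^\circ=K^\perp=\{o\}$. □

**Lemma 3.3.** *Let $K\subset\mathbb R^n$ be convex, and put $h(e)=\sup\{x\cdot e:x\in K\}$.*

1. *If $o\notin\operatorname{cl}K$, then $h(e)<0$ for every vector $e$ in the nonempty set $\operatorname{rint}K^\circ$.*
2. *If $h(e)<0$, then $o\notin\operatorname{cl}K$ and $e\in K^\circ\setminus\operatorname{lin}K^\circ$. If $K$ is also bounded, then $e\in\operatorname{int}K^\circ$.*

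*Proof.* 1. Take $p$ from (P3), and let $e\in\operatorname{rint}K^\circ$. Since $-p\in K^\circ$, we have $e-p\in K^\circ$. Applying (P2) to $K^\circ$ with $u=e-p$, we obtain $e+\varepsilon p\in K^\circ$ for some $\varepsilon>0$. Therefore
$$x\cdot e\le-\varepsilon\,x\cdot p\le-\varepsilon\|p\|^2<0\quad\text{for all }x\in K.\tag{1}$$

2. The first sentence is clear from the definitions. If $\|x\|\le R$ on $K$, then $h(e+v)\le h(e)+R\|v\|<0$ for all sufficiently small $v$. □

## 4. Hyperplanes with given normals

For $e\ne o$ and $\gamma\in\mathbb R$, write $H(e,\gamma)=\{x:x\cdot e=\gamma\}$ and
$$a(e)=\sup\{x\cdot e:x\in K_1\},\qquad b(e)=\inf\{x\cdot e:x\in K_2\}.$$
Up to replacing $(e,\gamma)$ by $(-e,-\gamma)$, the hyperplane $H(e,\gamma)$ separates $K_1$ and $K_2$ exactly when $a(e)\le\gamma\le b(e)$. It separates them strongly exactly when both inequalities are strict. Note that $a(e)\le b(e)$ forces both numbers to be finite.

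The three parts of the next theorem are Theorems 4.2, 4.3 and 4.6 of [3].

**Theorem 4.1.** *Let $K_1,K_2\subset\mathbb R^n$ be convex, let $K=K_1-K_2$, and let $e\neq o$.*

1. *A separating hyperplane exists if and only if $o\notin\operatorname{int}K$, or equivalently $K^\circ\ne\{o\}$. One with normal $e$ exists if and only if $e$ or $-e$ lies in $K^\circ$.*

   *If $e\in K^\circ$, then $a(e)\le b(e)$, and $H(e,\gamma)$ separates the sets for every $\gamma\in[a(e),b(e)]$.*

2. *A properly separating hyperplane exists if and only if $o\notin\operatorname{rint}K$. Equivalent conditions are that $K^\circ$ is not a subspace, and that $K^\circ\setminus\operatorname{lin}K^\circ\neq\varnothing$. One with normal $e$ exists if and only if $e$ or $-e$ lies in $K^\circ\setminus\operatorname{lin}K^\circ$.*

   *If $e\in K^\circ\setminus\operatorname{lin}K^\circ$, then $H(e,\gamma)$ properly separates the sets for every $\gamma$ in the nonempty interval $[a(e),b(e)]$, and*
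   $$\inf\{x\cdot e:x\in K_1\}<\sup\{x\cdot e:x\in K_2\}.\tag{2}$$

3. *A strongly separating hyperplane exists if and only if $o\notin\operatorname{cl}K$. In that case, one with normal $e$ exists whenever $e$ or $-e$ lies in $\operatorname{rint}K^\circ$. More precisely, if $o\notin\operatorname{cl}K$ and $e\in\operatorname{rint}K^\circ$, then $a(e)<b(e)$, and $H(e,\gamma)$ strongly separates the sets for every $\gamma\in(a(e),b(e))$.*

   *Conversely, if a strongly separating hyperplane has normal $e$, then $e$ or $-e$ lies in $K^\circ\setminus\operatorname{lin}K^\circ$. If $K_1$ and $K_2$ are also bounded, then $e$ or $-e$ lies in $\operatorname{rint}K^\circ$.*

*Proof.* The function $h$ of Lemma 3.3 is $h(e)=a(e)-b(e)$. So $a(e)\le b(e)$ means $e\in K^\circ$, and part 1 follows from Corollary 3.2. Likewise, $a(e)<b(e)$ means $h(e)<0$, and part 3 follows from Lemma 3.3.

For part 2, let $a(e)\le\gamma\le b(e)$. For $x_1\in K_1$ and $x_2\in K_2$, both terms on the right of
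$$(x_1-x_2)\cdot e=(x_1\cdot e-\gamma)+(\gamma-x_2\cdot e)$$
are nonpositive. Hence $K_1\cup K_2\subset H(e,\gamma)$ if and only if $e\in K^\perp=\operatorname{lin}K^\circ$. If $e\in K^\circ\setminus K^\perp$, then $x_1\cdot e<x_2\cdot e$ for some such pair, which is (2). The existence criteria now follow from Corollary 3.2. □

## 5. Hyperplanes through given points

Fix $z\in\mathbb R^n$ and put
$$Z=(K_1-z)\cup(z-K_2).$$
By definition, the hyperplane through $z$ with normal $e$ separates $K_1$ and $K_2$ if and only if $e$ or $-e$ lies in $Z^\circ$. It contains both sets if and only if $e\in Z^\perp$. Consequently,
$$z\text{ lies on a separating hyperplane}\iff Z^\circ\ne\{o\},\tag{3}$$
$$z\text{ lies on a properly separating hyperplane}\iff Z^\circ\ne Z^\perp.\tag{4}$$

**Theorem 5.1** ([3, Theorem 5.2]). *Let $K_1,K_2\subset\mathbb R^n$ be convex and $z\in\mathbb R^n$. Put $D_i=\{\lambda(x-z):\lambda\ge0,\ x\in K_i\}$ and $D=D_1-D_2$. Then $D^\circ=D_1^\circ\cap(-D_2^\circ)$, and the following hold.*

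1. *Some hyperplane through $z$ separates $K_1$ and $K_2$ if and only if $o\notin\operatorname{int}D$, or equivalently $D^\circ\ne\{o\}$.*
2. *Some hyperplane through $z$ separates them properly if and only if $o\notin\operatorname{rint}D$, or equivalently $D^\circ$ is not a subspace.*

*Proof.* By (P4), $D$ is convex. It contains $Z$ and consists of nonnegative combinations of vectors of $Z$. Hence $D^\perp=Z^\perp$ and $D^\circ=Z^\circ=D_1^\circ\cap(-D_2^\circ)$. Apply (3), (4) and Corollary 3.2. □

Let $S(K_1,K_2)$ be the union of all hyperplanes separating $K_1$ and $K_2$, and $P(K_1,K_2)$ the union of those separating them properly. As in [3], for disjoint convex sets $A$ and $B$ put
$$F(A,B)=\{(1-\mu)x+\mu y:\ \mu>1,\ x\in A,\ y\in B\}.$$

**Theorem 5.2** ([3, Theorem 5.5]). *If $K_1,K_2\subset\mathbb R^n$ are convex and $\operatorname{rint}K_1\cap\operatorname{rint}K_2=\varnothing$, then*
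$$P(K_1,K_2)=\mathbb R^n\setminus\big(F(\operatorname{rint}K_1,\operatorname{rint}K_2)\cup F(\operatorname{rint}K_2,\operatorname{rint}K_1)\big).\tag{5}$$
*Moreover, $S(K_1,K_2)=P(K_1,K_2)$ if $\operatorname{aff}(K_1\cup K_2)=\mathbb R^n$, and $S(K_1,K_2)=\mathbb R^n$ otherwise.*

*Proof.* Apply (4) and Lemma 3.1 with $X=K_1-z$ and $Y=z-K_2$. They show that $z\notin P(K_1,K_2)$ if and only if
$$\alpha(x_1-z)=\beta(x_2-z)\quad\text{for some }\alpha,\beta>0,\ x_1\in\operatorname{rint}K_1,\ x_2\in\operatorname{rint}K_2.\tag{6}$$
The case $\alpha=\beta$ would give $x_1=x_2$, which is excluded. For $\beta>\alpha$, the equation reads
$$z=(1-\mu)x_1+\mu x_2,\qquad \mu=\frac{\beta}{\beta-\alpha},$$
and $\mu$ ranges over all of $(1,\infty)$. Thus (6) has a solution with $\beta>\alpha$ exactly when $z\in F(\operatorname{rint}K_1,\operatorname{rint}K_2)$. By symmetry, it has one with $\alpha>\beta$ exactly when $z\in F(\operatorname{rint}K_2,\operatorname{rint}K_1)$. This proves (5).

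If $\operatorname{aff}(K_1\cup K_2)=\mathbb R^n$, no hyperplane contains both sets, so every separation is proper. Otherwise some hyperplane $H$ contains both sets. It separates them, so $H\subset S(K_1,K_2)$. It also contains the two sets removed in (5), so $\mathbb R^n\setminus H\subset P(K_1,K_2)\subset S(K_1,K_2)$. □

**Remark 5.3.** If $z\in\operatorname{cl}K_1\cap\operatorname{cl}K_2$, every separating hyperplane contains $z$. In terms of the normal cones $N_i=(K_i-z)^\circ=D_i^\circ$, Theorem 5.1 then says that separation is possible if and only if $N_1\cap(-N_2)\ne\{o\}$. Proper separation is possible if and only if $N_1\cap(-N_2)$ is not a subspace. The printed form of [3, Corollary 5.3] interchanges $N_i$ and $N_i^\circ$, and in that form it fails for $K_1=K_2=\mathbb R^n$. This does not affect the five theorems proved above.
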